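# OPTIMAL INPUT RATES LOCK TO RATIONALS AT ALMOST EVERY PRICE: THE OPEN-LOOP CASE WITH EXPONENTIAL FORGETTING

Claude

*Autonomous unpublished manuscript*

## Abstract

Inputs from a finite set are scheduled in advance so as to maximize a time-averaged reward, and each input, or finite pattern of inputs, carries a price. The reward is assumed to forget past inputs exponentially fast. No convexity, monotonicity or genericity of the plant is assumed.

The optimal input rates are shown to be rational and locally constant outside a closed set of prices. With $d$ prices, this set has Hausdorff dimension at most $d-1$. On a bounded set of prices the denominators satisfy a polynomial tail bound, and a dynamic program with memory $M$ returns the optimal rates exactly, except on a set of measure exponentially small in $M$.

Rational locking follows for open-loop control of detectable, mixing finite probabilistic systems. It also follows for Kalman filter sensor scheduling in any dimension, given positive definite noise covariances and one schedule with bounded error covariance. Locking can fail at every price in an interval if forgetting is only stretched-exponential, or if the priced inputs use output feedback. It does not imply that an optimal schedule is periodic.

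## I. INTRODUCTION

Platzman [14] showed that contraction of the state estimator, together with reachability, makes undiscounted control of a finite probabilistic system (FPS) well posed. Finite memory then suffices to come within $\varepsilon$ of the optimum. His motivating example leads to a controller that divides its time between measuring and guessing. This paper asks in what proportions the time is divided when the inputs are planned in advance, and whether finite memory determines those proportions exactly.

As an illustration, take a machine whose condition is hidden. Each period is assigned beforehand to testing or to production, and production decisions use all test results received so far. As the charge for a test rises, the optimal fraction of testing periods falls. The reward depends on the entire past, so there are infinitely many competing schedules, and one might expect the fraction to vary smoothly for some machines.

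We prove that exponential forgetting rules this out. The fraction is constant and rational on intervals that cover every charge outside a set of Hausdorff dimension zero. Staircases of this kind are known in special models whose optimal sequences can be described explicitly. Here they are obtained for every exponentially forgetting problem, without describing the optimal sequences.

The reason is a shortage of information. If the optimal rate responds gently to the price, then the difference of two relative value functions acts as a clock. The clock advances by that rate, modulo one, at each step, and it can be read with exponential accuracy from the last $n$ inputs. An irrational rate would force adjacent input blocks to share a fixed fraction of their length in information, at arbitrarily large block lengths. No stationary process on a finite alphabet can do this.

The argument is arranged as follows:

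- **Problem Formulation:** Define schedules, prices and locking.
- **State Estimation:** Reduce the FPS and Kalman problems to a common form.
- **Dynamic Programming Formulation:** Construct the clock.
- **Limits on Clocks:** Show that a clock cannot drift very slowly, and bound the number of positions it can display.
- **Locking Theorem:** Prove rationality, the bound on denominators, and stability.
- **Computation:** Recover the exact rates with finite memory.
- **Counterexamples:** Show what cannot be improved.

## II. PROBLEM FORMULATION

### a) The plant model

Let $U$ be a set of $m\ge2$ inputs. A *past* is a left-infinite string of inputs, and $X$ is the compact space of pasts. Appending $u$ to $x$ gives $xu$, and deleting the last input of $x$ gives $x^-$. For $h:X\to\mathbb R$ and $n\ge0$, put

$$\operatorname{var}_n h=\sup\{|h(x)-h(x')|:\ x,x'\text{ end in the same }n\text{ inputs}\}.$$

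**(2.1) Definition.** A *scheduling problem* consists of a *reward profile* $f:X\to\mathbb R$ and a vector of *counters* $\varphi=(\varphi^1,\dots,\varphi^d):X\to\mathbb Z^d$.

**(2.2) Condition (exponential forgetting).** There are $A\ge1$ and $0<\lambda<1$ such that, for all $i$ and all $n\ge0$,

$$\operatorname{var}_n f\le A\lambda^n,\qquad \operatorname{var}_n\varphi^i\le A\lambda^n,\qquad |\varphi^i|\le A .$$

Thus a counter is an integer-valued function of finitely many recent inputs. The main example is the indicator that the last input is a given $u$. Another is the indicator of a switch between inputs.

A *schedule* is a two-sided input sequence whose inputs at times $k\le0$ serve as the initial condition. If $x(k)$ is its past at time $k$, we write $h_k=h(x(k))$.

### b) The performance index

A *price* is a vector $c\in\mathbb R^d$. Negative components represent charges. The *gain* is

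$$g(c)=\sup_{\text{schedules}}\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K(f_k+c\cdot\varphi_k).\tag{2.3}$$

It is convex, and $|g(c)-g(c')|\le A|c-c'|_1$.

A *stationary schedule* is a stationary $U$-valued random process. A periodic schedule with uniformly random phase is an example. Its *rate* is $E\varphi_0$, and it is *optimal at $c$* if $E(f_0+c\cdot\varphi_0)=g(c)$.

### c) Statement of the problem

**(2.4) Definition.** The price $c$ is *locked* if $g$ is affine in a neighborhood of $c$ and $\nabla g(c)\in\mathbb Q^d$. In that case $q(c)$ is the least common denominator of $\nabla g(c)$. Otherwise $q(c)=\infty$.

At a locked price, $\nabla g(c)$ is the optimal rate; see (4.3). The problem is to bound the set of unlocked prices and the size of $q(c)$, using only (2.2).

Throughout, $\|a\|$ is the distance from a real number $a$ to the nearest integer, and $C$ is a constant that may change from line to line.

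### d) Bibliographic notes

The FPS model and the finite-memory approach are those of [14, 15]. Periodic schedules are known to be $\varepsilon$-optimal for Kalman filtering (Zhao et al. [17]), and eventually periodic ones for blind Markov decision processes (Chatterjee, Saona and Ziliotto [5]). Dance and Silander [7] describe optimal measurement sequences for a scalar Kalman filter with two measurement options.

The closest precedents are the "complete devil's staircases" of Bak and Bruinsma [2] and Aubry [1], for one-dimensional models with convex interactions. Exceptional sets of dimension zero were obtained by Bousch [4] for a trigonometric family over the doubling map, and by Morris and Sidorov [13] for certain families of pairs of $2\times2$ matrices. Those results rest on the Sturmian structure of the optimizers, which is not available here. See also Shi and Xue [16] on Aubry's completeness conjecture.

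A different line of work, begun by Hunt and Ott [11], seeks periodic optimizers for a typical profile. Contreras [6] proved topological genericity. Prevalence was proved in various function spaces by Bochi and Zhang [3], by Gao, Shen and Zhang [8], and, for Lipschitz functions on subshifts of finite type, by Hao, Koval and Li [10]. These theorems perturb the profile in infinitely many directions and do not address a prescribed finite-dimensional family. Here the profile is arbitrary and fixed, and only the prices vary.

Lemma (4.1) is standard; compare [4]. The link between bounded counting errors and eigenfunctions is classical [9], and Lemma (5.3) uses an approximate version of it.

## III. THE STATE ESTIMATOR

In this section there is one price $c_u$ for each input $u$.

### a) Finite probabilistic systems

An FPS has a finite output set $Y$ and substochastic $N\times N$ matrices $P(y|u)$ whose sums $P(u)=\sum_yP(y|u)$ are stochastic. We schedule the inputs in advance. We also allow a decision $\xi$ from a finite set $D$, such as a guess of the state. The decision may depend on all past outputs, but it affects only the reward.

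Let $R(u,\xi)$ be the column vector of rewards. From the initial law $\pi$, the expected reward at the last step of $u_1\cdots u_n$ is

$$r(\pi;u_1\cdots u_n)=\sum_{y_1,\dots,y_{n-1}}\max_{\xi\in D}\ \pi P(y_1|u_1)\cdots P(y_{n-1}|u_{n-1})R(u_n,\xi).$$

When $Y$ has one element (the blind case), scheduling in advance is no restriction.

Platzman's metric $\Delta[\pi,\pi']$ is the supremum of the total variation distances between the posteriors of $\pi$ and $\pi'$ under a common likelihood. His coefficient $\alpha[P]$ is the largest $\Delta$-distance between normalized nonzero rows of $P$. We use the following facts [14, (3.8), (3.13), (3.16)]:

- $\Delta$ dominates the total variation distance.
- $\alpha[P]\le1$, with strict inequality if $P$ is positive.
- $\alpha[PP']\le\alpha[P]\alpha[P']$ whenever $PP'\ne0$.

Write $P(z)$ for the matrix product along an input-output string $z$.

**(3.1) Condition (detectability and mixing).** There are $a<1$ and an integer $\zeta$ such that, for every input string $u_1\cdots u_\zeta$:

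(i) the resulting input-output string $z$ satisfies $E\,\alpha[P(z)]\le a$ under every initial law;

(ii) any two rows of $P(u_1)\cdots P(u_\zeta)$ are within total variation distance $a$.

Part (i) follows from the detectability condition of [14]. Both parts hold if all $P(y|u)$ are positive, and hence for every FPS after the small-failure modification proposed there.

**(3.2) Proposition.** Under (3.1) there is a profile $f$, satisfying (2.2), such that $|r(\pi;u_1\cdots u_n)-f(x)|\le A\lambda^n$ for every $\pi$ and every past $x$ ending in $u_1\cdots u_n$.

*Proof.* Split an input string as $w_0w_1w_2u$. Let $\pi'$ be the unconditional law of the state after $w_0w_1$. If that state were disclosed, the final expected reward would be

$$\bar r=\sum_i\pi_i'\,r(e^i;w_2u),$$

where $e^i$ is the point mass at $i$.

Let $z$ be the input-output string produced during $w_2$. The state estimate with disclosure is a normalized row of $P(z)$. The estimate without disclosure is a mixture of such rows. They are therefore within total variation distance $\alpha[P(z)]$. Submultiplicativity and (i), applied conditionally to successive blocks, give

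$$|\bar r-r(\pi;w_0w_1w_2u)|\le Ca^{\lfloor|w_2|/\zeta\rfloor}.$$

By (ii), changing $\pi$ or $w_0$ changes $\bar r$ by at most $Ca^{\lfloor|w_1|/\zeta\rfloor}$.

Take $w_1$ and $w_2$ of nearly equal length. Any two strings ending in the same $n$ inputs then have rewards within $A\lambda^n$, for suitable $A$ and $\lambda$, whatever their initial laws. Define $f(x)$ as the limit of the rewards of the suffixes of $x$. ∎

Total rewards in the FPS and in the scheduling problem differ by a bounded amount, so the gains agree. If $Y$ or $D$ has one element, (ii) alone suffices, because $r$ is then a Lipschitz function of the unconditional state law.

### b) Products of positive matrices

Let $M_u$, $u\in U$, be positive square matrices of one size. By the facts above, the normalized rows of products along the suffixes of $x$ converge, uniformly and exponentially, to a probability vector $\eta(x)$. Hence $f(xu)=\log(\eta(x)M_u\mathbf 1)$ satisfies (2.2).

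The partial sums of $f$ differ by a bounded amount from the logarithm of the norm of the product. It follows from (4.1) below that $g(c)$ is the logarithm of the joint spectral radius of $\{e^{c_u}M_u\}$.

### c) The Kalman filter

We first record an extension device.

**(3.3) Lemma.** A function on a nonempty closed set $\Lambda\subset X$ extends to $X$ without enlarging its range or any of its variations $\operatorname{var}_n$.

*Proof.* For $x\notin\Lambda$, find the longest suffix that $x$ shares with a member of $\Lambda$. Use the value at such a member, chosen as a function of that suffix alone. If two pasts end in the same $n$ inputs, their representatives either coincide or end in the same $n$ inputs. ∎

Consider a linear Gaussian plant with transition matrix $\Phi$ and noise covariance $W\succ0$. Sensor $u$ has observation matrix $\Gamma_u$ and noise covariance $V_u\succ0$. The error covariance evolves by

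$$T_u\Sigma=W+\Phi\big[\Sigma-\Sigma\Gamma_u^t(\Gamma_u\Sigma\Gamma_u^t+V_u)^{-1}\Gamma_u\Sigma\big]\Phi^t,$$

and the reward is $c_u-\operatorname{tr}\Sigma$. Each $T_u$ is monotone and concave [17, Lemma 1], and $T_u0=W$.

As in [17], assume that some schedule keeps the covariance bounded, and let $g^*(c)$ be the best average reward over such schedules. The matrix $\Phi$ may be unstable, so other schedules may diverge.

**(3.4) Proposition.** On any given cube of prices, $g^*$ equals the gain of a profile satisfying (2.2).

*Proof.* All constants below are uniform over the cube.

*Step 1: optimal covariances are bounded.* For $\tfrac12\le\beta<1$, let $J_\beta(\Sigma)$ be the least discounted sum of the costs $\operatorname{tr}\Sigma-c_u$. It is monotone and concave, and $(1-\beta)J_\beta(0)$ is bounded. Since $J_\beta(0)=\beta J_\beta(W)-\max_uc_u$, the difference $J_\beta(W)-J_\beta(0)$ is bounded. Concavity along the ray through $W$, and monotonicity, now give

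$$0\le J_\beta(\Sigma)-J_\beta(0)\le C(1+\operatorname{tr}\Sigma).$$

These concave functions are uniformly Lipschitz on compact sets of positive definite matrices. A subsequential limit $h_c$ as $\beta\uparrow1$ satisfies

$$c_u-\operatorname{tr}\Sigma\le g_0+h_c(T_u\Sigma)-h_c(\Sigma)\tag{3.5}$$

for a bounded constant $g_0$, with equality for at least one $u$ at each $\Sigma$.

For such a $u$ we have $0\le h_c(T_u\Sigma)\le h_c(\Sigma)-\operatorname{tr}\Sigma+C$. The upper bound on $h_c$ turns this into

$$h_c(T_u\Sigma)\le(1-1/C)h_c(\Sigma)+C+1,\qquad \operatorname{tr}\Sigma\le h_c(\Sigma)+C.$$

Trajectories attaining equality in (3.5) are therefore bounded, and summing (3.5) gives $g_0=g^*(c)$. Those starting at $W$ remain in $\mathcal S=\{W\preceq\Sigma\preceq LW\}$ for a fixed $L>1$.

*Step 2: forgetting within $\mathcal S$.* If $\Sigma\preceq(1+a)\Sigma'$ with $a\ge0$, and $T_u\Sigma'\in\mathcal S$, then

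$$T_u\Sigma\preceq(1+a)T_u\Sigma'-aW\preceq\big(1+a(1-1/L)\big)T_u\Sigma' .$$

Thus two trajectories in $\mathcal S$ with the same inputs approach each other at a uniform exponential rate.

Let $\Lambda$ be the closed set of pasts that drive a left-infinite trajectory in $\mathcal S$. The endpoint $\Sigma(x)$ of that trajectory is unique and has exponentially decaying variations on $\Lambda$. Extend it to $X$ by (3.3).

*Step 3: the profile.* With the infimum taken over the cube, define

$$f(xu)=\inf_c\big[g^*(c)-c_u+h_c(\Sigma(xu))-h_c(\Sigma(x))\big].$$

This satisfies (2.2), and telescoping shows that its gain is at most $g^*$ on the cube.

If $xu\in\Lambda$, then (3.5) gives $f(xu)\ge-\operatorname{tr}\Sigma(x)$. For each $c$, a limit of time shifts of the trajectory in Step 1 is a two-sided trajectory in $\mathcal S$ attaining equality in (3.5). Its schedule earns at least $g^*(c)$ under $f$. ∎

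## IV. DYNAMIC PROGRAMMING FORMULATION

Condition (2.2) is in force through Section VII.

**(4.1) Lemma.** Let $F=f+c\cdot\varphi$. There is a function $v^c$ on $X$ with $\operatorname{var}_nv^c\le\sum_{j>n}\operatorname{var}_jF$ and

$$g(c)+v^c(x)=\max_u\,[F(xu)+v^c(xu)].$$

Hence every schedule satisfies

$$F_k+v^c_k-v^c_{k-1}\le g(c).\tag{4.2}$$

Optimal stationary schedules exist. Each attains equality in (4.2) almost surely, and its rate is a subgradient of $g$ at $c$.

*Proof.* The discounted value functions obey the stated variation bound, as one sees by using the same future inputs after two pasts. Subtract their values at a fixed past and let the discount tend to one. The Arzelà–Ascoli theorem gives a solution of the equation with some constant, and telescoping identifies the constant as $g(c)$.

A weak limit of the empirical laws of a maximizing schedule is stationary and optimal. For any optimal stationary schedule, the slack in (4.2) is nonnegative with mean zero, so it vanishes. Taking expectations in (4.2) at another price $c'$ gives $g(c')\ge g(c)+(c'-c)\cdot E\varphi_0$. ∎

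**(4.3) Corollary.** Let $c$ be locked and $\rho=\nabla g(c)$. There is a constant $C$ such that, for every schedule and every $K$,

$$\Big|\sum_{k=1}^K\varphi_k-K\rho\Big|_1\le C+C\Big|Kg(c)-\sum_{k=1}^KF_k\Big| .$$

*Proof.* Sum (4.2) at the prices $c\pm\delta e^i$, where $e^i$ is the $i$-th unit vector and $\delta$ is small enough that $g(c\pm\delta e^i)=g(c)\pm\delta\rho_i$. ∎

So every schedule whose average reward converges to $g(c)$ has rate $\rho$. A schedule that is optimal for horizon $K$ has counts within a constant of $K\rho$.

We now specialize to one price. Restricting $g$ to a coordinate line always gives such a problem, with the other prices absorbed into $f$ and with a larger $A$.

Let $d=1$, write $t$ for the price, and suppose $|t|\le1$ and $0<\delta\le1$. Define

$$s^+(t,\delta)=\frac{g(t+\delta)-g(t)}\delta,\qquad s^-(t,\delta)=\frac{g(t)-g(t-\delta)}\delta,$$

$$b(t,\delta)=s^+(t,\delta)-s^-(t,\delta),\qquad B=\frac{6A}{1-\lambda}.$$

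Every optimal rate at $t$ lies between $s^-$ and $s^+$.

**(4.4) Lemma (the clock).** There is a function $\psi$ with $\operatorname{var}_n\psi\le(B/\delta)\lambda^n$ such that every stationary schedule optimal at $t$ satisfies, almost surely,

$$\varphi_k+\psi_k-\psi_{k-1}\le s^+(t,\delta)\quad\text{for all }k.$$

*Proof.* Put $\psi=(v^{t+\delta}-v^t)/\delta$. Subtract the equality (4.2) at $t$ from the inequality (4.2) at $t+\delta$. ∎

## V. TWO LIMITS ON CLOCKS

### a) Slow drift

**(5.1) Lemma.** There is $\tau\ge1$, depending only on $m$ and $\lambda$, with the following property. Let $L\ge2$, and let $\psi:X\to\mathbb R$ satisfy $\operatorname{var}_n\psi\le L\lambda^n$ for all $n$. Fix a schedule, and let $Z_0,Z_1,\dots$ be real numbers such that

$$Z_k\equiv\psi_k\pmod 1,\qquad Z_k-Z_{k-1}\le L^{-\tau}.$$

Then $\sup_kZ_k<\infty$.

*Proof.* Let $J=\lfloor4\log m/\log(1/\lambda)\rfloor+1$, and let $n_0$ be the least integer with $64L\lambda^{n_0}\le1$. For $0\le j\le J$ put

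$$n_j=2^jn_0,\qquad \ell_j=L\lambda^{n_j}.$$

Since $n_J\le C\log L$ with $C=C(m,\lambda)$, we can choose $\tau$ so that $n_JL^{-\tau}\le\ell_J$ for all $L\ge2$.

Suppose that $Z_k$ is unbounded above, and fix $a_0>\max(Z_0,\dots,Z_{n_J})$. For each level $a\in[a_0,a_0+\ell_0]$, let $k(a)$ be the first time at which $Z_k\ge a$. Let $w(a)$ be the string of inputs at the $n_J$ times just before $k(a)$. At each of those times,

$$a-\ell_J\le Z_k<a .$$

Suppose $w(a)$ and $w(a')$ share a substring of length $n_j$, ending at times $k$ and $k'$ respectively. Then $\|Z_k-Z_{k'}\|\le\ell_j$, so $\|a-a'\|\le\ell_j+\ell_J$. Because $|a-a'|\le\ell_0<\frac12$, this yields

$$|a-a'|\le2\ell_j.\tag{5.2}$$

We construct nested intervals $\mathcal I_j$ of length $\ell_j$, starting from $\mathcal I_0=[a_0,a_0+\ell_0]$. Let $\nu_j\ge1$ be the number of distinct substrings of length $n_j$ in the strings $w(a)$, $a\in\mathcal I_j$. For $j<J$, the same strings have at most $\nu_j^2$ substrings of length $n_{j+1}$.

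The interval $\mathcal I_j$ contains at least

$$\lfloor\lambda^{-n_j}/4\rfloor\ge\lambda^{-n_j/2}$$

subintervals of length $\ell_{j+1}$ separated by gaps of length $3\ell_{j+1}$. By (5.2), different subintervals use disjoint sets of substrings of length $n_{j+1}$. Let $\mathcal I_{j+1}$ be one that uses the fewest. Then $\nu_{j+1}\le\lambda^{n_j/2}\nu_j^2$, that is,

$$\frac{\log\nu_{j+1}}{n_{j+1}}\le\frac{\log\nu_j}{n_j}-\frac14\log\frac1\lambda .$$

The ratio starts at no more than $\log m$, so it is negative after $J$ steps. This contradicts $\nu_J\ge1$. ∎

### b) The number of positions

For a stationary schedule, let $H_n$ be the entropy of $n$ consecutive inputs. The mutual information of two adjacent blocks of length $n$ is $I_n=2H_n-H_{2n}$.

**(5.3) Lemma.** Let $\theta$ be a real function of the last $n$ inputs. Suppose that a stationary schedule and a real number $\rho$ satisfy

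$$E\|\theta_1-\theta_0-\rho\|\le\eta.$$

Let $S\ge2$ be an integer, and suppose $\|j\rho\|\ge r>0$ for $1\le j<S$. If $(n+S^2)\eta\le r/10$, then $I_n\ge\frac12\log(S/8)$.

*Proof.* By stationarity, $E\|\theta_j-\theta_0-j\rho\|\le j\eta$. For any real $a$ and $0\le j<S$, Markov's inequality gives

$$\Pr\{\|\theta_0-a\|\le r/5\}\le\Pr\{\|\theta_j-a-j\rho\|\le2r/5\}+5j\eta/r .$$

The $S$ arcs on the right are disjoint, and all $\theta_j$ have the same law. Summing over $j$ shows that the probability on the left is at most $2/S$.

The event $\{\|\theta_n-\theta_0-n\rho\|\le r/5\}$ is determined by two adjacent blocks of length $n$. Its probability is at least $1-5n\eta/r\ge\frac12$. If the blocks were independent with the same marginals, its probability would be at most $2/S$. The data processing inequality for relative entropy gives $I_n\ge\frac12\log(S/2)-\log2$. ∎

On the other hand, $I_n/(2n)=H_n/n-H_{2n}/(2n)$, and $H_n/n$ converges by subadditivity. Hence

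$$\lim_{n\to\infty}\frac{I_n}n=0,\qquad\sum_{j\ge0}\frac{I_{2^jn}}{2^{j+1}n}\le\log m\quad\text{for every }n.\tag{5.4}$$

## VI. THE LOCKING THEOREM

### a) Statement

**(6.1) Theorem.** Assume Condition (2.2).

(i) The unlocked prices form a closed subset of $\mathbb R^d$ of Hausdorff dimension at most $d-1$.

(ii) There are $\kappa=\kappa(m,\lambda,d)>0$ and $C=C(m,\lambda,d,A)$ such that, for all $Q\ge1$,

$$\operatorname{Leb}\{c\in[-1,1]^d:\ q(c)>Q\}\le CQ^{-\kappa}.$$

(iii) If $c$ is locked, there is $\varepsilon>0$ such that $c$ is locked, with the same gradient, for every profile $f'$ that satisfies (2.2) with the same constants and has $\sup|f'-f|\le\varepsilon$.

The dimension in (i) cannot be lowered unless $g$ is affine, since the unlocked prices separate regions with different gradients. Other cubes reduce to the one in (ii) by translating the price.

### b) Three auxiliary results

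The first result says that a chord slope very close to a rational forces an exact inequality.

**(6.2) Proposition.** Let $d=1$, $|t|\le1$ and $0<\delta\le1$. Let $\rho$ be the rate of a stationary schedule optimal at $t$. For integers $p$ and $q\ge1$, put

$$\gamma(\delta,q)=\big(\delta/(qB)\big)^{\tau+1}.$$

If $s^+(t,\delta)\le p/q+\gamma(\delta,q)$, then $\rho\le p/q$. If $s^-(t,\delta)\ge p/q-\gamma(\delta,q)$, then $\rho\ge p/q$.

*Proof.* Take $\psi$ from (4.4), set $L=qB/\delta$, and define

$$Z_k=q\psi_k+\sum_{j=1}^k(q\varphi_j-p).$$

Then $Z_k\equiv q\psi_k$ modulo one. Almost surely, its increments are at most $q\gamma(\delta,q)\le L^{-\tau}$. Lemma (5.1), applied to $q\psi$, shows that $Z_k$ is almost surely bounded above. The ergodic theorem gives $q\rho-p\le0$. For the second assertion, replace $(\varphi,t)$ by $(-\varphi,-t)$. ∎

From now on, $\delta_n=\lambda^{n/2}$.

**(6.3) Lemma.** Let $d=1$ and $|t|\le1$, and consider a stationary schedule optimal at $t$, with rate $\rho$. Let $S\ge2$ be an integer with $\|j\rho\|\ge r>0$ for $1\le j<S$. If

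$$(n+S^2)\big(b(t,\delta_n)+B\delta_n\big)\le r/20,$$

then $I_n\ge\frac12\log(S/8)$.

*Proof.* Apply (4.4) with $\delta=\delta_n$. The variable $\varphi_1+\psi_1-\psi_0-\rho$ has mean zero and is at most $b(t,\delta_n)$. Its mean absolute value is therefore at most $2b(t,\delta_n)$.

There is a function $\theta$ of the last $n$ inputs with $|\theta-\psi|\le B\lambda^n/\delta_n=B\delta_n$. Since $\varphi_1$ is an integer,

$$E\|\theta_1-\theta_0-\rho\|\le2b(t,\delta_n)+2B\delta_n .$$

Now apply (5.3). ∎

For general $d$, put $b_i(c,\delta)=[g(c+\delta e^i)+g(c-\delta e^i)-2g(c)]/\delta$.

**(6.4) Lemma.** Fix a cube of prices, and let $\sigma,\delta\in(0,1]$. The points of the cube with $\max_ib_i(c,\delta)>\delta^\sigma$ can be covered by at most $C\delta^{1-d-\sigma}$ cubes of side $2\delta$. The constant depends only on $A$, $d$ and the cube.

*Proof.* Put $h=(d+1)\delta$. For each $z\in\delta\mathbb Z^d$ within sup-distance $\delta$ of the cube, let

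$$\Theta(z)=\sum_i\big[g(z+he^i)+g(z-he^i)-2g(z)\big]\ge0 .$$

Along a grid line in direction $i$, the $i$-th terms telescope to at most $C\delta$. Hence $\sum_z\Theta(z)\le C\delta^{2-d}$.

Subtract from $g$ an affine function supporting it at $z$. The difference is convex and nonnegative. It is at most $\Theta(z)$ at the points $z\pm he^i$, and so on their convex hull. If $|c-z|_\infty\le\delta$, that hull contains $c\pm\delta e^i$, whence $\delta\,b_i(c,\delta)\le2\Theta(z)$. At most $C\delta^{1-d-\sigma}$ grid points have $2\Theta(z)>\delta^{1+\sigma}$. ∎

### c) Proof of (6.1)(i)

The locked set is open by definition. For $0<\sigma\le1$, let $\mathcal E_\sigma$ be the set of $c$ such that $\max_ib_i(c,\delta_n)>\delta_n^\sigma$ for infinitely many $n$. By (6.4) and the geometric decay of $\delta_n$, this set has dimension at most $d-1+\sigma$. Thus $\mathcal E=\bigcap_\sigma\mathcal E_\sigma$ has dimension at most $d-1$.

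Let $c\notin\mathcal E_\sigma$ for some $\sigma$, and take an optimal stationary schedule at $c$, with rate $\rho$. Suppose that a component $\rho_i$ is irrational. We apply (6.3) at $t=0$ to the profile $f+c\cdot\varphi$ and the counter $\varphi^i$.

Every large continued-fraction denominator $S$ of $\rho_i$ satisfies

$$\|j\rho_i\|\ge\frac1{2S},\qquad 1\le j<S.$$

Let $n$ be the least integer with $\delta_n^\sigma\le S^{-4}$, so that $n$ is of order $\log S$. For large $S$,

$$(n+S^2)\big(b_i(c,\delta_n)+B\delta_n\big)\le(n+S^2)(1+B)S^{-4}\le\frac1{40S}.$$

Therefore $I_n\ge\frac12\log(S/8)$. Letting $S\to\infty$ contradicts $I_n/n\to0$.

So $g$ has a rational subgradient at every $c\notin\mathcal E$. For $\rho\in\mathbb Q^d$, let $G_\rho$ be the set of minimizers of $g(c)-\rho\cdot c$. It is closed and convex, its interior points are locked, and its boundary has dimension at most $d-1$. Every unlocked price lies in $\mathcal E$ or in one of these countably many boundaries. ∎

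### d) Proof of (6.1)(ii)

First let $d=1$. For each $t$, choose an optimal stationary schedule, and let $\rho(t)$ be its rate. As a selection of subgradients, $\rho(t)$ is nondecreasing. Fix $0<\varepsilon<1$. We discard two subsets of $[-1,1]$.

*Rates too close to a rational.* The set of $t$ with $0<\rho(t)-p/j\le\gamma(\delta,j)$ has diameter at most $\delta$. Indeed, if it contained $t$ and $t'\ge t+\delta$, then $s^+(t,\delta)\le\rho(t')$, and (6.2) would give $\rho(t)\le p/j$. The same bound holds on the other side of $p/j$.

Discard every $t$ for which

$$0<|\rho(t)-p/j|\le\gamma(\varepsilon/j^3,j)$$

for some integers $p$ and $j\ge1$. Only $|p|\le(A+1)j$ can occur, so the discarded set has measure at most $C\sum_jj\cdot\varepsilon/j^3\le C\varepsilon$.

*Large second differences.* Discard every $t$ such that $b(t,\delta_n)>\lambda^{n/4}$ for some $n$ with $\lambda^{n/4}\le\varepsilon$. By (6.4) with $\sigma=\frac12$, this removes measure at most $C\varepsilon$.

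Take a remaining $t$, and let $q\le\infty$ be the denominator of $\rho=\rho(t)$. If $S$ is an integer with $B/\varepsilon\le S\le q$, and $1\le j<S$, then $j\rho$ is not an integer. Consequently

$$\|j\rho\|\ge\big(\varepsilon/(Bj^4)\big)^{\tau+1}\ge S^{-(5\tau+5)}.$$

Put

$$a=\frac{\log(1/\lambda)}{8(5\tau+7)},\qquad S_n=\lceil e^{an}\rceil .$$

Then $S_n^{5\tau+7}\le C\lambda^{-n/8}$. Hence there is an integer $n_*\le C+a^{-1}\log(1/\varepsilon)$ such that every $n\ge n_*$ satisfies

$$e^{an}\ge B/\varepsilon,\qquad \tfrac12\log(S_n/8)\ge an/4,$$

$$(n+S_n^2)(\lambda^{n/4}+B\delta_n)\le S_n^{-(5\tau+5)}/20 .$$

The first inequality also gives $\lambda^{n/4}\le\varepsilon$. By (6.3),

$$\frac{I_n}{2n}\ge\frac a8\qquad\text{whenever }n\ge n_*\text{ and }S_n\le q .$$

Let $J'=\lfloor8a^{-1}\log m\rfloor$. By (5.4), this lower bound cannot hold at all of $n_*,2n_*,\dots,2^{J'}n_*$. Therefore

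$$q<S_{2^{J'}n_*}\le C\varepsilon^{-2^{J'}} .$$

By (i), $q=q(t)$ for almost every $t$. Since $\varepsilon$ was arbitrary, (ii) holds for $d=1$ with $\kappa=2^{-J'}$.

For general $d$, apply this on every coordinate line of the cube, with $dA$ in place of $A$. At a locked price with $q(c)>Q$, some component of $\nabla g(c)$ has denominator greater than $Q^{1/d}$. Fubini's theorem gives (ii) with $\kappa=2^{-J'}/d$. ∎

### e) Proof of (6.1)(iii)

Choose $0<\delta\le1$ so that $g$ is affine, with gradient $\rho$, on the cube of radius $2\delta$ about $c$. The gain $g'$ of $f'$ is within $\varepsilon$ of $g$. At any $c'$ in the cube of radius $\delta$, its two chord slopes of step $\delta$ in direction $i$ are therefore within $2\varepsilon/\delta$ of $\rho_i$.

For small $\varepsilon$, both halves of (6.2) apply at $t=0$ to the profile $f'+c'\cdot\varphi$ and the counter $\varphi^i$, uniformly in $c'$ and $i$. Every optimal stationary schedule for $f'$ at $c'$ then has rate $\rho$. Hence $\rho$ is a subgradient of $g'$ throughout the smaller cube, and $g'$ is affine there. ∎

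### f) Consequences for estimation and control

**(6.5) Corollary.** With one price for each of the $m$ inputs, all prices outside a closed set of dimension at most $m-1$ are locked in each of the following cases:

(a) open-loop control of an FPS satisfying (3.1);

(b) the logarithm of the joint spectral radius of $\{e^{c_u}M_u\}$, for any positive matrices $M_u$;

(c) Kalman sensor scheduling with positive definite noise covariances and at least one schedule of bounded error covariance.

In each case the denominators satisfy a polynomial tail bound on every cube, with constants depending on the system and the cube.

*Proof.* Combine Section III with (6.1). ∎

**(6.6) Corollary.** Fix $U$, $Y$, $D$ and $N$. Among all pairs $(P,R)$ with positive matrices $P(y|u)$, there is an open set of full measure on which the optimal open-loop input rates are rational and locally constant as functions of $(P,R)$.

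*Proof.* Near a positive plant the constants in (3.2) are uniform, so $f$ depends continuously on $(P,R)$ in the supremum norm. By (6.1)(iii), the pairs for which $c=0$ is locked form an open set on which the rates are locally constant. Adding $c_u$ to all entries of $R(u,\cdot)$ has the same effect as a price. Full measure follows from (6.1)(i) and Fubini's theorem. ∎

## VII. COMPUTATION OF THE EXACT RATES

Let $M$ be at least the memory length of the counters. Let $f^M$ be any function of the last $M$ inputs with $|f^M-f|\le A\lambda^M$. For an FPS one may take $\max_ir(e^i;u_1\cdots u_M)$, an open-loop relative of the "perceptive" bound in [14].

Form the de Bruijn graph whose arcs are the strings in $U^M$, with weights $f^M+c\cdot\varphi$, as in [3]. Karp's algorithm [12] finds a cycle of maximum mean weight in a number of arithmetic operations polynomial in $m^M$. The corresponding periodic schedule is within $2A\lambda^M$ of optimal for $f$. Usually its rate has no error at all.

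**(7.1) Theorem.** Assume Condition (2.2).

(i) If $c$ is locked, then for all large $M$ every maximum mean cycle has rate exactly $\nabla g(c)$.

(ii) For each $M$, outside a subset of $[-1,1]^d$ of measure at most $Ce^{-\kappa'M}$, the price is locked and every maximum mean cycle has rate $\nabla g(c)$. Here $\kappa'>0$ depends only on $m,\lambda,d$, and $C$ also depends on $A$.

*Proof.* The profile $f^M$ satisfies (2.2) with $3A$ in place of $A$. A maximum mean cycle with random phase is an optimal stationary schedule for $f^M$. So (i) follows from (6.1)(iii).

For (ii), it suffices by Fubini's theorem to treat $d=1$. Let $Q\ge1$ and $\delta=Q^{-3}$. There are at most $CQ^2$ rationals in $[-A,A]$ with denominator at most $Q$. Each is the slope of $g$ on at most one maximal interval. By (6.1)(ii), for all $t$ outside a set of measure $C(Q^{-\kappa}+Q^{-1})$, the gain has a constant slope $p/q$ with $q\le Q$ on $[t-\delta,t+\delta]$.

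At such a $t$, the chord slopes for $f^M$ are within $2A\lambda^MQ^3$ of $p/q$. Proposition (6.2) forces every optimal rate for $f^M$ to equal $p/q$, provided that

$$2A\lambda^MQ^3\le(3BQ^4)^{-(\tau+1)} .$$

This allows $Q$ to be a constant multiple of $\lambda^{-M/(4\tau+7)}$. Values of $M$ for which that choice is below one are absorbed into $C$. ∎

## VIII. COUNTEREXAMPLES

### a) Slower forgetting

**(8.1) Proposition.** For every $0<a<1$ there are a profile $f$ on twelve inputs, with $\operatorname{var}_nf\le C\exp(-n^a)$, and a $\{0,1\}$-valued counter depending only on the last input, such that $g(t)=t^2/2$ for $0<t<1$. None of these prices is locked.

*Proof.* Let $U=\{0,1\}\times\{0,1\}\times\{0,1,*\}$, and let $\varphi$ be the first component of the last input. Choose a positive integer $h$ with $h/(h+1)>a$. For $k\ne0$, let $j(k)$ be the exponent of $2$ in $k$. For each $\rho\in(0,1)$, define a schedule with three tracks:

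1. Track one carries $\lfloor k\rho\rfloor-\lfloor(k-1)\rho\rfloor$.
2. Track two carries $j(k)$ modulo $2$.
3. For each $j$, the times with $j(k)=j$ carry consecutive messages on track three. A message consists of a marker $*$ at some time $k_0$, the first $2^{hj}$ binary digits of $\rho$, and the first $2^{hj}$ binary digits of the fractional part $\{k_0\rho\}$.

At time $0$, tracks two and three carry $0$.

Any $2^{j+2}$ consecutive symbols of track two determine the time modulo $2^{j+1}$. This follows by induction. Among four consecutive multiples of $2^j$, the odd multiples carry $j$ modulo $2$, and at least one even multiple does not.

The last $n_j=2^{(h+1)j+4}$ inputs therefore contain a complete message of level $j$ at an identifiable position. Together with track one, it determines $\{k\rho\}$ to within $(n_j+1)2^{-2^{hj}}$.

Hence $\psi(x(k))=\{k\rho\}$ is a well-defined function on the pasts of all these schedules, with $\operatorname{var}_n\psi\le C\exp(-n^a)$. Extend it to the closure of that set, and then to $X$ by (3.3). Define

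$$f(x)=\min_{0\le t\le1}\Big[\tfrac12t^2-t\big(\varphi(x)+\psi(x)-\psi(x^-)\big)\Big].$$

This has the required variations, and telescoping gives $g(t)\le t^2/2$.

On the schedule with $\rho=t$ we have $\varphi_k+\psi_k-\psi_{k-1}=t$, so $f_k=-t^2/2$. That schedule has rate $t$ and earns $t^2/2$. ∎

### b) Feedback

Let the state be $0$ or $1$. At each step a fair bit $y$ is emitted, and with probability $\frac12$ it replaces the state. The conditional probability $p$ of state $1$ becomes $(p+y)/2$, so its limiting law is uniform on $[0,1]$.

Take two inputs with these same dynamics. One earns the state plus a price $t$, and the other earns zero. Condition (3.1) holds with $\zeta=2$. If the input may depend on the outputs, the gain for $-1<t<0$ is

$$\int_0^1\max(p+t,0)\,dp=\tfrac12(1+t)^2,$$

which is nowhere locally affine on that interval.

### c) Locking without periodicity

Let $U=\{0,1\}^2$, and let $\varphi$ be the first component. Let $\Lambda$ consist of the pasts whose first track alternates and whose second track belongs to a fixed subshift without periodic points. Put $f=0$ on $\Lambda$. Elsewhere put $f(x)=-\lambda^{n(x)}$, where $n(x)$ is the length of the longest suffix shared with a member of $\Lambda$.

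For $|t|<2\lambda$,

$$f_k+\tfrac t2(\varphi_k+\varphi_{k-1}-1)\le0,$$

with equality exactly on $\Lambda$. These prices are locked at rate $\frac12$, yet no periodic schedule is optimal.

### d) The polynomial tail

Delete one zero from the longest run of zeros in a binary de Bruijn cycle of order $n\ge2$. The result has period $Q=2^n-1$, distinct substrings of length $n$, and a frequency of ones $\rho=2^{n-1}/Q$ in lowest terms. Let $\varphi$ be the last input. Let $f=0$ when the last $n+1$ inputs occur in the cycle, and $f=-\lambda^n$ otherwise. Then (2.2) holds with $A=1$.

Partial sums around the cycle define a function $\psi$ of the last $n$ inputs, with $|\psi|\le Q$, such that $\varphi_k-\rho+\psi_k-\psi_{k-1}=0$ wherever $f_k=0$. Hence $g(t)=\rho t$ for $|t|\le\lambda^n/(2Q+1)$. This interval has length at least a fixed negative power of $Q$. No bound that decays faster than every power can therefore hold uniformly in (6.1)(ii).

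## IX. CONCLUSIONS

Exponential forgetting is usually invoked to justify finite-memory approximation. For inputs scheduled in advance it also has an exact consequence. At almost every price, the optimal rates are rational, they survive small changes of the profile within the same forgetting class, and a finite-memory computation recovers them. Rational locking holds for both finite probabilistic systems and Kalman filters under the conditions of Section III.

The theorem concerns rates, and Section VIII(c) shows that varying the prices alone need not make the whole schedule periodic. It is not settled here whether the undiscounted optimal schedule is periodic for almost every blind FPS when the transition matrices and rewards vary as well.
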